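# Reinforcement Learning for Arbitrary Functions of Multiple Rewards: Memory Determines the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that maximizes a non-linear function of its rewards must remember its past. This paper determines what that memory costs in samples. We consider an unknown Markov Decision Process with $S$ states, $A$ actions and horizon $T$, played for $N$ episodes, and we compete with the best history-dependent policy. We find the minimax regret, up to logarithmic factors, in terms of the number of bits that a streaming algorithm needs to track the objective to accuracy $\delta$. Memory of order $\delta^{-2}$ costs nothing, and the exponent 2 is sharp. As a consequence, every $L$-Lipschitz function of $K$ cumulative rewards can be learned with average regret $\tilde O(L\sqrt{SAT/N})$ for all $N$. This is the optimal rate for a single additive reward, and $K$ enters only through its logarithm. The function need not be concave, the process need not be ergodic, and the reward distributions are arbitrary and unknown. Over all bounded objectives, the minimax regret is $\tilde\Theta(\min\{1,T\sqrt{SA/N}\})$.

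## 1. Introduction

A wireless scheduler is judged by how fairly it served its users during a session. A queue controller is judged by the worst backlog that occurred, and a video player by a combination of stalls and quality. Each of these objectives is a non-linear function of several rewards collected along one trajectory. The best action then depends on what has been collected so far.

Agarwal and Aggarwal (2019) identified this loss of the Markov property. They avoided it by taking a concave objective, an ergodic process and a long-run limit, in which stationary policies suffice. We study the problem that remains without these assumptions: *how much harder is it to learn a non-linear objective than an additive one?* Without ergodicity a single mistake can be permanent, so learning takes place over repeated episodes.

The usual remedy adds the accumulated rewards to the state. A union bound over a grid of reward vectors then costs a factor $\sqrt K$ in the regret, and a union bound over histories costs $\sqrt T$. Estimating the whole model costs the square root of the number of possible observations, and this number can be exponential in $K$. We show that none of these losses is necessary for Lipschitz objectives, and we determine the worst-case loss for every amount of memory.

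| Objective | Minimax average regret (up to logarithms, capped at the trivial bound) |
|---|---|
| One additive reward (known) | $\sqrt{SAT/N}$ |
| $L$-Lipschitz function of $K$ cumulative rewards | $L\sqrt{SAT/N}$ |
| Trackable with $\delta^{-p}$ bits, $p\le2$ | $\sqrt{SAT/N}$ |
| Trackable with $\delta^{-p}$ bits, $p>2$ | $\min\{(SAT/N)^{1/p},\,T^{1-1/p}\sqrt{SA/N}\}$ |
| Any bounded function of the trajectory | $T\sqrt{SA/N}$ |

The algorithm keeps a small randomized summary of the history, called a sketch, and runs value iteration with a count-based bonus. For Lipschitz objectives, a union bound over the states of this sketch would give only the rate $N^{-1/4}$. We instead compare the value functions of a whole sequence of coarser sketches. At accuracy $\delta$, the difference between consecutive value functions has total variance about $\delta^2$ over the *entire* episode. This cancels the $\delta^{-2}$ bits used at that accuracy.

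The main contributions are:

- A law of total variance that holds at all accuracies at once (Lemma 2).
- A model-based algorithm and its regret bound, with no lower-order term (Theorem 1).
- A version for time-independent transitions, in which $SA$ replaces $SAT$ at the price of a lower-order term (Theorem 2).
- A matching lower bound for every growth rate of the memory (Theorems 3 and 4).
- Optimal regret for Lipschitz functions of any number of rewards (Theorem 5).

These results concern samples. The running time of the algorithm is exponential in the size of the sketch.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 studies the value functions of sketches. Section 5 gives the algorithm and its regret, and Section 6 proves optimality. Section 7 treats functions of multiple rewards, and Section 8 concludes.

## 2. Related Work

For one additive reward, Azar et al. (2017) reached the minimax rate for large $N$ using the law of total variance. Zhang et al. (2024) reached it for all $N$, Zhang et al. (2021) gave nearly horizon-free bounds for time-independent transitions, and Domingues et al. (2021) proved the lower bounds.

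Concave functions of long-run average rewards were studied by Cheung (2019) and Agarwal and Aggarwal (2019). They learn from a single trajectory under connectivity assumptions, so their bounds are not directly comparable with ours. Mutti et al. (2022a) showed that a function of expected rewards can be a poor proxy for the expected function of realized rewards. They bounded the regret for the latter under linear realizability, using the algorithm of Chatterji et al. (2021). Exact planning for such objectives is NP-hard (Mutti et al., 2022b). Peng et al. (2025) gave planning and learning algorithms for a constant number of rewards, and Rohwedder and Zenklusen (2026) constructed compact policies for submodular objectives. For one reward, state augmentation yields regret bounds for risk measures (Bastani et al., 2022; Wang et al., 2023).

The closest regret bounds concern reward machines, which are automata that store the relevant history exactly (Bourel et al., 2023; Lin and Zhang, 2024). For time-independent transitions, the bound of Lin and Zhang is
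$$\tilde O\big(\sqrt{SA/N}+\sqrt{T/N}+TS^2A^{3/2}/N\big)$$
in our normalization. It hides powers of the logarithm of the number of machine states. This logarithm is of order $K$ when the machine stores $K$ cumulative rewards.

We borrow several tools. Doubling batches and the union bound over update schedules come from Zhang et al. (2024). The use of a $1/n$ bonus with approximate optimism comes from Lee and Oh (2025). Our sketches are white-box streaming algorithms in the sense of Ajtai et al. (2022). The sampling sketch in Section 7 is Maurey's classical argument, and Ben-Eliezer and Yogev (2020) showed that sampling withstands adaptive inputs. Summing over accuracies is the chaining method of Dudley (1967). To our knowledge, Lemma 2 and the resulting link between streaming memory and minimax regret are new.

## 3. Problem Formulation

The Markov Decision Process (MDP) has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, and an outcome space $\mathcal O$. An outcome $o$ contains the next state $s(o)$ and anything else that is observed, such as a reward vector in $[0,1]^K$. Each episode starts at a fixed state $s_1$. At step $t=1,\dots,T$, the agent takes an action $a_t$, observes $o_t\sim P_t(\cdot|s_t,a_t)$, and moves to $s_{t+1}=s(o_t)$. The kernel $P=(P_t)$ is unknown.

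Let $h_t=(a_1,o_1,\dots,a_{t-1},o_{t-1})$. The objective is a known measurable function $F(h_{T+1})\in[0,1]$. Let $V^*$ be the supremum of $\mathbb E F(h_{T+1})$ over randomized history-dependent policies. If $h^e$ is the trajectory of episode $e$, the regret is
$$R_N=V^*-\frac1N\,\mathbb E\sum_{e=1}^N F(h^e).$$
We write $\ell=4\log(2SATN)$, and $c,C$ denote positive absolute constants.

**Definition 1 (Sketch).** A sketch consists of a finite set $\mathcal X$, an initial point $x_1$, an output map $\varphi:\mathcal X\to[0,1]$, and measurable updates
$$x_{t+1}=\phi_t(x_t,s_t,a_t,o_t,u_t),$$
where the coins $u_t$ are independent and uniform on $[0,1]$. Its *size* is $\log|\mathcal X|$. It is a *$\delta$-sketch* of $F$ if
$$\mathbb P\big(|\varphi(x_{T+1})-F(h_{T+1})|>\delta\big)\le N^{-2}$$
for every rule that chooses $(a_t,o_t)$ as a function of $u_1,\dots,u_{t-1}$.

Put $\delta_j=2^{-j}$, and let $\mu$ be a sequence with $4\le\mu_1\le\mu_2\le\dots\le\infty$.

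**Assumption 1.** For every $j$ with $\mu_j<\infty$, the objective $F$ has a $\delta_j$-sketch of size at most $\mu_j$.

**Definition 2 (Critical accuracy).** Let $J$ be the largest positive integer such that
$$SAT\,\max_{1\le j\le J}4^{J-j}\mu_j\le N,\tag{1}$$
and let $J=0$ if there is none. The critical accuracy is $\epsilon=\epsilon(\mu)=2^{-J}$.

For example, $\mu_j=B4^j$ gives $\epsilon\le2\sqrt{BSAT/N}$.

Our upper bounds are trivial if $J=0$. In Sections 4 and 5 we therefore assume $J\ge1$ and set $B=\max_{j\le J}4^{-j}\mu_j$. Then
$$B\ge1,\qquad BSAT\le N\epsilon^2,\qquad N^{-2}\le\epsilon^4,\qquad J\le\ell.\tag{2}$$
In those sections $\mathcal O$ is finite, of any size. Section 6 removes this restriction.

## 4. Obtaining Near-Optimal Policies from Sketches

A superscript $j$ refers to the $\delta_j$-sketch. For a function $g$ of the outcome, $Pg$ denotes its mean under $P_t(\cdot|s,a)$.

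Fix any kernel $\tilde P$ and any bonuses $b_t(s,a)\ge0$. For $1\le j\le J$, define $W^j_{T+1}(s,x)=\varphi^j(x)$ and
$$\begin{aligned}
\bar W^j_t(o)&=\mathbb E_u\,W^j_{t+1}\big(s(o),\phi^j_t(x,s,a,o,u)\big),\\
W^j_t(s,x)&=\max_a\,\min\{1,\ b_t(s,a)+\tilde P\bar W^j_t\}.
\end{aligned}\tag{3}$$
The dependence of $\bar W^j_t$ on $(s,x,a)$ is suppressed. Let $W^\infty_t(h_t)$ solve the same recursion with the full history as memory and $F$ as output. Set $W^0=\bar W^0=0$, with a one-point memory. All these functions take values in $[0,1]$.

We write $V$ for $W$ when $\tilde P=P$ and $b=0$. By backward induction, $V^\infty_1=V^*$.

Next, let $\psi^j_t(h,x)$ be the largest probability with which sketch $j$ can still be made to err:
$$\psi^j_{T+1}(h,x)=\mathbf 1\{|\varphi^j(x)-F(h)|>\delta_j\},\qquad
\psi^j_t(h,x)=\max_{a,o}\mathbb E_u\,\psi^j_{t+1}\big((h,a,o),\phi^j_t(x,s_t,a,o,u)\big).$$
The maximizers form a rule as in Definition 1, so $\psi^j_1\le N^{-2}$ at the initial memory. Set $\psi^0=0$.

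**Lemma 1.** For $0\le j\le J$ and all $h,x,a,o$, both $|W^j_t(s_t,x)-W^\infty_t(h)|$ and $|\bar W^j_t(o)-W^\infty_{t+1}(h,a,o)|$ are at most $\delta_j+\psi^j_t(h,x)$.

*Proof.* The case $j=0$ is trivial. For $j\ge1$, the first bound holds at $T+1$. Averaging the first bound at $t+1$ over $u$ gives the second at $t$. This gives the first at $t$, because expectations, minima and maxima do not increase uniform distances. ∎

In particular,
$$V^J_1\ge V^*-2\epsilon.\tag{4}$$

A *run* is an episode in which all $J$ sketches are updated with the same coins. Actions may depend on the whole past, including past coins. Outcomes are drawn from some kernel, which need not be $\tilde P$. Along a run we abbreviate $W^j_t=W^j_t(s_t,x^j_t)$, and similarly for $\bar W^j_t$ and $\psi^j_t$. We write $\mathbb E_t$ for expectation given everything up to and including $a_t$, and $\Delta Z_t=Z_{t+1}-Z_t$.

The run *fails* if $\psi^j_t>\delta_j$ for some $j$ and some $t\le T+1$. Let $\sigma$ be the first such time, or $T+1$ if there is none. Each $\psi^j_t$ is a nonnegative supermartingale, so the maximal inequality and (2) give
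$$\mathbb P(\text{failure})\le\sum_{j=1}^J N^{-2}/\delta_j\le\epsilon^2.\tag{5}$$
If the run does not fail, then $|W^J_{T+1}-F|\le\epsilon$.

Define $D^j_t=W^j_t-W^{j-1}_t$ and $\bar D^j_t=\bar W^j_t-\bar W^{j-1}_t$. By Lemma 1,
$$|D^j_t|\le6\delta_j\quad\text{and}\quad\|\bar D^j_t\|_\infty\le6\delta_j\qquad\text{for }t<\sigma.\tag{6}$$
The central quantity is the weighted second moment
$$v_t=\sum_{j=1}^J\eta_j\,\mathbb E_t(\Delta D^j_t)^2,\qquad \eta_j=\frac{\epsilon}{1000\,\delta_j^2}.$$

**Lemma 2 (Total variance at all accuracies).** Consider a run and a stopping time $\tau\le\sigma$. Suppose that $d_t\ge0$ and $\mathbb E_t\Delta W^j_t\le d_t$ for all $0\le j\le J$ and $t<\tau$. Put
$$\mathcal E=\mathbb E\sum_{t<\tau}d_t,\qquad G=\mathbb E[W^J_1-W^J_\tau].$$
Then
$$\mathbb E\sum_{t<\tau}v_t\le J\epsilon+\frac{2\mathcal E+G}{20}.$$

*Proof.* By Lemma 1 and optional stopping, $\mathbb E|W^j_\tau-W^J_\tau|\le\delta_j+\epsilon+2N^{-2}\le4\delta_j$. The same bound holds at time 1. If $z\le d$ and $d\ge0$, then $|z|\le2d-z$. Therefore
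$$\mathbb E\sum_{t<\tau}|\mathbb E_t\Delta W^j_t|\le2\mathcal E+\mathbb E[W^j_1-W^j_\tau]\le2\mathcal E+G+8\delta_j.\tag{7}$$
Every process satisfies
$$\sum_{t<\tau}(\Delta Z_t)^2=Z_\tau^2-Z_1^2-2\sum_{t<\tau}Z_t\,\Delta Z_t.\tag{8}$$
Take $Z=D^j$. Without failure $|D^j_\tau|\le6\delta_j$, and always $|D^j_\tau|\le1$. Hence $\mathbb E(D^j_\tau)^2\le37\delta_j^2$ by (5). Using (6), and (7) for both $j$ and $j-1$, we obtain
$$\mathbb E\sum_{t<\tau}(\Delta D^j_t)^2\le37\delta_j^2+12\delta_j\big(2(2\mathcal E+G)+24\delta_j\big)=325\delta_j^2+24\delta_j(2\mathcal E+G).$$
Multiply by $\eta_j$ and sum over $j$. The claim follows from $\eta_j\delta_j^2=\epsilon/1000$, $\sum_j\eta_j\delta_j\le2/1000$ and $2\mathcal E+G\ge0$. The last inequality holds because $G\ge-\mathcal E$. ∎

## 5. Model-based Algorithm

### 5.1 Algorithm Description

The successive outcomes observed at each triple $(t,s,a)$ are divided into disjoint batches of sizes $1,2,4,\dots$. The algorithm uses only the latest completed batch. It also uses only the finest sketch, since the coarser ones serve only the analysis.

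**Algorithm 1: Sketched Value Iteration.** Set $\kappa=3000B\ell/\epsilon$. In each episode:

1. For each $(t,s,a)$, let $\hat P_t(\cdot|s,a)$ be the empirical distribution of the latest completed batch, and let $n_t(s,a)$ be its size. If there is none, use the point mass at a fixed default outcome and $n_t(s,a)=1$.
2. Solve (3) for $j=J$ with $\tilde P=\hat P$ and $b_t(s,a)=2\kappa/n_t(s,a)$.
3. Reset the sketch. For $t=1,\dots,T$, play the first action attaining the maximum in (3) at $(s_t,x^J_t)$, observe $o_t$, and update the sketch with a fresh coin.

We write $U$ for $W$ with this kernel and bonus. Along a run, $n_t$ and $b_t$ are evaluated at $(s_t,a_t)$.

### 5.2 Regret

The proof applies Lemma 2 twice. We first run the optimal sketch policy in the estimated model, which shows that $U^J_1$ is nearly optimistic. We then run the algorithm's policy in the true model, which shows that it nearly earns $U^J_1$.

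As usual, we realize the outcomes at each triple as successive entries of an independent i.i.d. sequence, called its *tape*. At most $I=\lfloor\log_2(NT+1)\rfloor$ batches are completed on a tape, and $2I+1\le\ell$. A batch of size $n$ is in use for at most $2n$ visits, and the default is in use for one. Hence
$$\sum_{e,t}1/n_t\le SAT\ell.\tag{9}$$

The first lemma bounds the estimation error for the true value functions.

**Lemma 3.** There is a property of the batches in use, called *regularity*, that holds in all episodes with probability at least $1-N^{-2}$ and implies the following. Take $W=V$. In every run with kernel $P$ or $\hat P$,
$$\max_j|(\hat P-P)\bar V^j_t|\le v_t+\kappa/n_t\qquad\text{for }t<\sigma.$$

*Proof sketch.* Write $\bar V^j$ as a sum of differences $\bar D^i$. The union bound at accuracy $\delta_i$ costs about $\mu_i/(\eta_in)$, which is $O(B/(\epsilon n))$ for every $i$. Appendix B.1 has the complete proof.

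The bonus covers this error even though it contains no variance term.

**Lemma 4.** In a regular episode, $U^J_1\ge V^J_1-3J\epsilon$.

*Proof sketch.* Lemma 2 bounds the sum of the $v_t$ by $J\epsilon$ plus a small fraction of the total error. Appendix B.2 has the complete proof.

We also need an error bound for the functions $U$, which depend on the data.

**Lemma 5.** There are random variables $X_\xi\ge0$, one for each batch $\xi$, with $\mathbb E\sum_\xi X_\xi\le SAT\ell^2$ and the following property. Take $W=U$. In every episode played by Algorithm 1,
$$\max_j|(\hat P-P)\bar U^j_t|\le v_t+\frac{\kappa+1000X_{\xi_t}/\epsilon}{n_t}\qquad\text{for }t<\sigma.$$
Here $\xi_t$ is the batch in use at $(t,s_t,a_t)$, and $X_{\xi_t}=0$ if there is none.

*Proof sketch.* Once the update schedule is fixed, $\bar U^j_t$ is independent of the tapes of step $t$. All batches share the cost of a union bound over schedules. Appendix B.3 has the complete proof.

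**Theorem 1.** Under Assumption 1, for every $N$ and every MDP, Algorithm 1 satisfies
$$R_N\le C\ell^2\,\epsilon(\mu).$$

*Proof.* Given the earlier episodes, episode $e$ is a run with kernel $P$. Put $d_t=\max_j|(\hat P-P)\bar U^j_t|$. By (3), $U^j_t\ge\hat P\bar U^j_t$ for every $j$, whichever action is played. Since the algorithm plays a maximizing action for $j=J$, we also have $U^J_t\le b_t+\hat P\bar U^J_t$. Thus
$$\mathbb E_t\Delta U^j_t\le d_t,\qquad -\mathbb E_t\Delta U^J_t\le d_t+b_t.\tag{10}$$

Apply Lemma 2 with $W=U$ and $\tau=\sigma$, and average its conclusion over the earlier episodes. From here on, $\mathcal E$ and $G$ are unconditional expectations. Let
$$\beta_e=\mathbb E\sum_{t<\sigma}\frac{\kappa+1000X_{\xi_t}/\epsilon}{n_t}.$$
Equation (10) gives $G\le\mathcal E+2\beta_e$. The inequality of Lemma 5 holds pathwise, so taking expectations gives
$$\mathcal E\le J\epsilon+\frac{2\mathcal E+G}{20}+\beta_e.$$
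Together these imply $G\le2J\epsilon+4\beta_e$.

By Lemmas 3 and 4 and (4), $\mathbb E U^J_1\ge V^*-2\epsilon-3J\epsilon-N^{-2}$. By (5), $\mathbb E U^J_\sigma\le\mathbb E F(h^e)+\epsilon+\epsilon^2$. Therefore
$$V^*-\mathbb E F(h^e)\le9J\epsilon+4\beta_e.$$
Finally, a batch of size $n$ is used at most $2n$ times. So (9), Lemma 5 and (2) give
$$\sum_e\beta_e\le SAT\ell\kappa+\frac{2000\,SAT\ell^2}{\epsilon}\le\frac{5000\,BSAT\ell^2}{\epsilon}\le5000\,\ell^2N\epsilon.$$
Summing over episodes and using $J\le\ell$ completes the proof. ∎

When the transitions do not depend on time, samples from different steps can be pooled.

**Theorem 2.** Suppose that Assumption 1 holds, that $P_t$ does not depend on $t$, and that each $P(\cdot|s,a)$ is supported on at most $M$ outcomes. Define $J$ and $\epsilon$ with $SA$ in place of $SAT$ in (1). Run Algorithm 1 with one sequence of batches per pair $(s,a)$. Then
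$$R_N\le C\ell^2\Big(\epsilon+\frac{MSA}{N}\Big).$$

*Proof.* Now (2) holds with $BSA\le N\epsilon^2$. The proofs of Lemmas 3 and 4 are unchanged, as they do not use independence between steps. We need only replace Lemma 5.

With probability at least $1-N^{-2}$, every batch of size $n$ satisfies
$$|(\hat P-P)g|\le\frac{Pg^2}{100}+\frac{202M\ell}{n}\qquad\text{for all }g:\mathcal O\to[-2,2].\tag{11}$$
To see this, consider the functions on the support whose values are multiples of $1/(NT)$. There are at most $\exp(M\ell)$ of them. Apply Lemma 6 of Appendix A with $\eta=1/100$, and Markov's inequality at level $\exp(2M\ell)$. Rounding a general $g$ toward zero does not increase $Pg^2$, and it changes the left side by at most $2/(NT)\le2/n$.

Condition on the past before a regular episode whose batches in use satisfy (11). The other episodes contribute at most $2N^{-2}$ to $R_N$. Let $\tau$ be the minimum of $\sigma$ and the time just after the first step at which a batch is completed. Let $q$ be the probability that the run fails or $\tau\le T$. Define
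$$d_t=|(\hat P-P)\bar U^J_t|,\qquad \Gamma=\mathbb E\sum_{t<\tau}(d_t+b_t),\qquad G=\mathbb E[V^J_1-V^J_\tau],\qquad Y_t=U^J_t-V^J_t.$$

Each $V^j_t$ is a supermartingale. Lemma 2 with $W=V$ and zero errors gives $\mathbb E\sum_{t<\tau}v_t\le J\epsilon+G/20$. As in (10), $|\mathbb E_t\Delta U^J_t|\le d_t+b_t$. Since $|Y_t|\le1$ and $Y_{T+1}=0$, equation (8) and Lemma 4 respectively give
$$\mathbb E\sum_{t<\tau}(\Delta Y_t)^2\le q+2(\Gamma+G),\qquad G\le\Gamma+3J\epsilon+q.$$
Use Lemma 3 for $\bar V^J_t$, and (11) for $g=\bar U^J_t-\bar V^J_t-Y_t$. This yields
$$d_t+b_t\le v_t+\frac{\mathbb E_t(\Delta Y_t)^2}{100}+\frac{3\kappa+202M\ell}{n_t},$$
which also holds at unvisited pairs because $d_t\le1\le\kappa$. Let $\beta$ be the expected sum of the last term over $t<\tau$. Then
$$\Gamma\le J\epsilon+\frac G{20}+\frac{q+2(\Gamma+G)}{100}+\beta,$$
and hence $\Gamma\le2(J\epsilon+q+\beta)$.

We have $U^J_1\ge V^*-5J\epsilon$, $U^J_1-\mathbb E U^J_\tau\le\Gamma$ and $\mathbb E U^J_\tau\le\mathbb E F+\epsilon+q$. So the regret of the episode is at most $C(J\epsilon+q+\beta)$.

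At most $SAI$ batches are ever completed, so the expected sum of $q$ over episodes is at most $N\epsilon^2+SAI$. Counting only visits before $\tau$, a batch of size $n$ is used at most $2n$ times. Hence the expected sum of $\beta$ is at most $SA\ell(3\kappa+202M\ell)$. The result follows from $BSA\le N\epsilon^2$. ∎

## 6. Minimax Regret

We now show that the critical accuracy cannot be improved. The construction adds a noisy parity to the hard MDPs of Domingues et al. (2021).

**Theorem 3.** Let $S\ge3$, $A\ge2$, $T\ge8\log_2S$, and $\mu_j\le T/8$ for all $j$. There is an objective satisfying Assumption 1 for which every algorithm has $R_N\ge c\,\epsilon(\mu)$ on some MDP.

*Proof.* By the maximality of $J$, some $j\le J+1$ satisfies
$$\delta_j\ge\epsilon/2\qquad\text{and}\qquad\delta_j\sqrt{\mu_jSAT/N}>\epsilon/2.\tag{12}$$
Let $k=\lfloor\mu_j\rfloor\ge4$.

The MDP has a waiting state, an absorbing state, and a complete binary tree of depth $\lfloor\log_2(S-1)\rfloor-1$. The tree has at least $S/6$ leaves. The agent spends the first $k$ steps in the waiting state, and the parities of its action indices form a word $z\in\{0,1\}^k$. It moves to the root at a step of its choice among the next $\lfloor T/2\rfloor$, and descends to a leaf of its choice. There it takes an action, observes $r=(r_0,\dots,r_k)\in\{0,1\}^{k+1}$, and is absorbed. All other outcomes are deterministic.

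Call a triple (time, leaf, action) an *arm*. Each episode plays exactly one of $m$ arms, where $m\ge\max\{8,SAT/18\}$. The objective is
$$F=\tfrac12+\delta_j\chi_z(r),\qquad\chi_z(r)=(-1)^{r_0+z_1r_1+\dots+z_kr_k}.$$
On a general history, $r$ is read at the first leaf visited after step $k$, and $F=1/2$ if there is none. A constant is a $\delta_i$-sketch for $i\le j$. For $i>j$, store $z$ and later replace it by $\chi_z(r)$. This is an exact sketch with $2^k+2\le\exp(\mu_i)$ states. So Assumption 1 holds.

In the reference MDP, $r$ is uniform at every arm. Fix an algorithm, and choose an arm whose number of plays $N'$ has reference mean at most $N/m$. Put $n=\lfloor4N/m\rfloor\le N/2$. By Markov's inequality, the event $\{N'\le n\}$ has reference probability at least $3/4$. It depends on this arm's tape only through the first $n$ entries.

In the MDP $\mathcal M_z$, this arm instead has density $1+\lambda\chi_z$ with respect to the uniform distribution, where $\lambda^2=\min\{1,km/(16N)\}$. The functions $\chi_z$ are orthonormal and have mean zero. Hence the optimal value is $1/2+\delta_j\lambda$, and every other arm earns $1/2$.

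Mix the laws of the first $n$ entries over a uniform $z$. By orthonormality, the $\chi^2$-divergence of this mixture from the reference law is
$$2^{-k}\big((1+\lambda^2)^n-1\big)\le2^{-k}\exp(k/4)\le1/4.$$
The total variation distance is therefore at most $1/4$. So for some $z$, the event $\{N'\le n\}$ has probability at least $1/2$ in $\mathcal M_z$. In that MDP, $R_N\ge\delta_j\lambda/4$, which is at least $c\epsilon$ by (12). ∎

The restriction $\mu_j\le T/8$ loses nothing, because memory beyond $\tilde O(T)$ bits is never needed, even when the outcome space is infinite. Write $\mu\wedge T$ for the sequence $\min\{\mu_j,T\}$.

**Theorem 4.** Let $S\ge3$, $A\ge2$ and $T\ge8\max\{4,\log_2S\}$. For every $\mu$ and every $N$,
$$c\,\epsilon(\mu\wedge T)\ \le\ \sup_F\ \inf_{\text{algorithm}}\ \sup_P\ R_N\ \le\ C\ell^{5/2}\,\epsilon(\mu\wedge T),$$
where $F$ ranges over the objectives satisfying Assumption 1 on arbitrary outcome spaces. In particular, over all objectives with values in $[0,1]$, the minimax regret is $\tilde\Theta(\min\{1,T\sqrt{SA/N}\})$.

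*Proof.* If $\mu'\le4^a\mu$ for an integer $a\ge0$, then $\epsilon(\mu')\le2^a\epsilon(\mu)$. Indeed, when $J>a$, the integer $J-a$ satisfies (1) for $\mu'$, and otherwise the claim is trivial. The lower bound now follows from Theorem 3 applied to $\mu\wedge(T/8)$.

For the upper bound, use the whole history as sketch $j$ whenever $\mu_j>T\ell$, and run Algorithm 1 with the sequence $\mu\wedge T\ell$. By Lemma 7 of Appendix A, at a cost of $1/N$ we may assume that the outcomes lie in a set $\mathcal O'$ of at most $(SAT)^2N^3+1$ points, including the default outcome. The whole history is then an exact sketch of size at most $T\log(A|\mathcal O'|+1)\le T\ell$. The algorithm need not know $\mathcal O'$, since it evaluates (3) only from its current memory along outcomes of $\hat P$. Theorem 1 gives
$$R_N\le C\ell^2\epsilon(\mu\wedge T\ell)+1/N\le C'\ell^{5/2}\epsilon(\mu\wedge T).$$
For the last statement, take $\mu_j=\infty$ for all $j$. ∎

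Taking $\mu_j=4\cdot2^{pj}$ gives the third and fourth rows of the table in Section 1.

## 7. Applications to Multiple Rewards

Let each outcome contain a reward vector $r_t\in[0,1]^K$, and put $y_t=\frac1T\sum_{i\le t}r_i$.

### 7.1 Lipschitz Objectives

Let $F=f(y_1,\dots,y_T)$, where $f:[0,1]^{K\times T}\to\mathbb R$ satisfies
$$|f(y)-f(y')|\le L\max_{t,k}|y_{t,k}-y'_{t,k}|.$$
This covers max-min fairness and generalized Gini welfare with normalized weights, both with $L=1$. It also covers fairness over sliding windows and maximal drawdown. A function of $y_T$ that is $L_1$-Lipschitz in the $\ell_1$ norm, as in Agarwal and Aggarwal (2019), has $L\le KL_1$.

**Theorem 5.** For every such $f$ and every $N$, Algorithm 1 with the sketch described below satisfies
$$R_N\le CL\,\ell^{5/2}\sqrt{\frac{SAT\log(2KN)}{N}}$$
for arbitrary unknown joint distributions of reward vectors and next states. If the transitions are time-independent and $r_t=r(s_t,a_t)$, its pooled version satisfies
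$$R_N\le CL\left(\ell^{5/2}\sqrt{\frac{SA\log(2KN)}{N}}+\frac{\ell^2S^2A}{N}\right).$$

*Proof.* After shifting and scaling, we may assume $L=1$ and $f\in[0,1]$. Let $m=4\delta^{-2}\log(4KN^2)$ and $\rho=\min\{1,m/T\}$. The sketch stores $(t,r_t)$ when $u_t\le\rho$, up to a limit of $\lfloor3m\rfloor$ pairs. It estimates $y_t$ by $1/(\rho T)$ times the sum of the rewards stored up to time $t$. It clips these estimates to $[0,1]$ and applies $f$.

If $\rho=1$, the sketch is exact. Otherwise, first ignore the storage limit. Under any rule in Definition 1, the error in each coordinate is a martingale. Its increments are at most $1/m$ in absolute value and have conditional variance at most $1/(mT)$. For $|\lambda|\le m$, each increment therefore has conditional moment generating function at most $\exp(\lambda^2/(mT))$. The maximal inequality with $\lambda=\pm m\delta/2$ shows that some error ever exceeds $\delta$ with probability at most
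$$2K\exp(-m\delta^2/4)=N^{-2}/2.$$
The number of sampled steps is binomial with mean $m$, and it exceeds $3m$ with probability at most $\exp(-m)\le N^{-2}/2$. Hence this is a $\delta$-sketch.

For the first claim, Lemma 7 lets us assume that there are at most $(SAT)^2N^3+1$ reward vectors. As before, the algorithm need not know them. For the second claim there are at most $SA+1$. In both cases the size of the sketch is at most $3m\ell$. So Assumption 1 holds with $\mu_j=B4^j$ and $B=12\ell\log(4KN^2)$. Apply Theorem 1, or Theorem 2 with $M=S$. ∎

The first bound is optimal up to logarithms already for $K=1$ and $f=Ly_T$. Suppose that $S\ge6$, $A\ge2$, $S=3+(A^d-1)/(A-1)$ for an integer $d\le T/3$, and $N\ge SAT$. Then the regret lower bound of Domingues et al. (2021) gives $R_N\ge\frac{L}{48\sqrt6}\sqrt{SAT/N}$ on some MDP. For time-independent transitions, their lower bound has order $L\sqrt{SA/N}$, which matches our leading term.

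### 7.2 Nash Welfare and Reward Machines

The Nash welfare $F=(\prod_ky_{T,k})^{1/K}$ is the multiplicative form of proportional fairness, and it is not Lipschitz. To sketch it, round each running total down after every step to a power of $1-\delta/(2T)$. Replace it by zero if that power is below $\delta^{K+1}/(2T)$. The final vector $x$ satisfies
$$(1-\delta/2)\,y_T-\delta^{K+1}/2\le x\le y_T.$$
If every coordinate of $y_T$ is at least $\delta^K$, then $x\ge(1-\delta)y_T$. Otherwise both welfare values are at most $\delta$. This is a $\delta$-sketch of size $O(K\log(2KT/\delta))$, so Theorem 1 and Lemma 7 give $R_N=\tilde O(\sqrt{KSAT/N})$.

Now let $F$ be the average of the rewards in $[0,1]$ emitted by a deterministic reward machine with $Q$ states. Store the machine state and the sum of the rewards, each rounded down to a multiple of $\delta$. This sketch has size at most $\log(Q(T/\delta+1))$. For time-independent transitions, Theorem 2 gives
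$$R_N=\tilde O\big(\sqrt{SA\log(2Q)/N}+S^2A/N\big).$$
For deterministic machines and expected regret, this removes all polynomial dependence on the horizon from the bound quoted in Section 2.

## 8. Conclusion

The worst-case cost of learning a history-dependent objective is governed by the memory needed to track it, with the memory at accuracy $\delta$ weighted by $\delta^2$. Lipschitz functions of many cumulative rewards can be tracked with $\tilde O(\delta^{-2})$ bits. They therefore need no more samples than one additive reward, up to logarithms. An unrestricted bounded objective costs a further factor $\sqrt T$ in regret, and no more.

We have not settled whether the lower-order term in Theorem 2 can be removed. Model-free algorithms with the same rates, and extensions to function approximation, also remain open.

## Appendix A. Proof of Auxiliary Lemmas

### A.1 An exponential inequality

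**Lemma 6.** Let $\hat P$ be the empirical distribution of $n$ independent samples from $P$. Let $\eta>0$ and $\eta\|g\|_\infty\le1/2$. For either $P'=P$ or $P'=\hat P$,
$$\mathbb E\exp\Big(n\eta\big(|(\hat P-P)g|-\eta P'g^2\big)\Big)\le2.$$

*Proof.* For $|z|\le1/2$, we have $\exp(z)\le1+z+z^2$ and $\exp(z-z^2)\le1+z$. Hence
$$P\exp(\eta g)\le\exp(\eta Pg+\eta^2Pg^2),\qquad P\exp(\eta g-\eta^2g^2)\le\exp(\eta Pg).$$
Take the product over the samples, and add the resulting bounds for $g$ and $-g$. ∎

### A.2 Reduction to few outcomes

**Lemma 7.** In the time-dependent model, suppose that an algorithm has $R_N\le\gamma$ on every MDP whose outcomes lie in some set of at most $(SAT)^2N^3$ points. Then it has $R_N\le\gamma+1/N$ on every MDP.

*Proof.* For each triple $(t,s,a)$, independently draw a list of $SATN^3$ i.i.d. outcomes from $P_t(\cdot|s,a)$. Let $P'$ be the random kernel that returns a uniformly chosen entry of the relevant list. The hypothesis applies to every realization of $P'$.

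One episode consults each list at most once. So for any fixed policy, the law of its trajectory under $P'$, averaged over the lists, is its law under $P$. This gives $\mathbb E V^*(P')\ge V^*(P)$.

Over $N$ episodes, each list is consulted at most $N$ times. Draw these list positions in advance, independently of the lists. Some list has a repeated position with probability at most $SAT\cdot N^2/(SATN^3)=1/N$. Given that there is no repetition, the outcomes are independent samples from $P$. Hence the algorithm's expected average utility under $P$ is within $1/N$ of its value under $P'$, averaged over the lists. Combining the two comparisons proves the lemma. ∎

## Appendix B. Proof of Lemmas from Main Text

Put $\theta_j=2B4^j+\ell$. There are at most $\exp(2B4^j)$ memory pairs $(x^{j-1},x^j)$. Also,
$$\sum_{j=1}^J\frac{\theta_j}{\eta_j}\le\frac{1000(2BJ+\ell)}{\epsilon}\le\kappa,\qquad\sum_{j=1}^J\frac1{\eta_j}\le\frac{1000}\epsilon.\tag{13}$$
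At an unvisited triple, the inequalities of Lemmas 3 and 5 hold because $n_t=1$ and $\kappa\ge1$.

### B.1 Proof of Lemma 3

Take $W=V$. Each choice of $(j,t,s,a,x^{j-1},x^j)$ defines a deterministic function $g=\bar D^j_t-D^j_t$ of the outcome. Retain the functions with $\|g\|_\infty\le12\delta_j$, which satisfy $\eta_j\|g\|_\infty\le1/2$.

Call an episode *regular* if every retained function and its corresponding batch in use satisfy
$$|(\hat P-P)g|\le\eta_j\min\{Pg^2,\hat Pg^2\}+\frac{\theta_j}{\eta_jn},$$
where $n$ is the size of the batch. By Lemma 6, Markov's inequality and a union bound, some batch violates one of these inequalities with probability at most $4SATIJ\exp(-\ell)\le N^{-2}$.

By (6), every function met before time $\sigma$ is retained. If the run has kernel $P'\in\{P,\hat P\}$, Jensen's inequality over the coin gives $P'g^2\le\mathbb E_t(\Delta D^j_t)^2$. Finally, $\bar V^i_t=\sum_{j\le i}\bar D^j_t$, and $\hat P-P$ annihilates constants. Summing over $j$ and using (13) proves the lemma. ∎

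### B.2 Proof of Lemma 4

Fix the data of a regular episode. Consider a run with kernel $\hat P$ and fresh coins, in which $a_t$ attains the maximum defining $V^J_t$. Let $\tau$ be the minimum of $\sigma$ and the first time at which $U^J_t=1$. Put
$$d_t=\max_j|(\hat P-P)\bar V^j_t|,\qquad\beta=\mathbb E\sum_{t<\tau}b_t.$$

We have $V^j_t\ge P\bar V^j_t$, with equality for $j=J$. So Lemma 2 applies with $W=V$, and $G\le\mathcal E$. Combining it with Lemma 3 gives
$$\mathcal E\le J\epsilon+\frac{3\mathcal E}{20}+\frac\beta2,$$
and hence $G\le2J\epsilon+\beta$.

For $t<\tau$ we have $U^J_t<1$, so (3) gives $U^J_t\ge b_t+\mathbb E_tU^J_{t+1}$. If the run does not fail, then either $U^J_\tau=1$ or $\tau=T+1$. In both cases $U^J_\tau\ge V^J_\tau$. Using (5), we conclude that
$$U^J_1\ge\beta+\mathbb E U^J_\tau\ge\beta+V^J_1-G-\epsilon^2\ge V^J_1-3J\epsilon.\qquad∎$$

### B.3 Proof of Lemma 5

A *schedule* $\omega$ specifies, for each of the $SATI$ batches, the first episode in which it is available, or that it never is. There are at most $(N+1)^{SATI}$ schedules.

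Fix a deterministic schedule. For each episode, construct the kernel, the bonuses and the functions $U^j$ from the largest batches that this schedule makes available. The functions $\bar D^j_t$ then depend only on the tapes of steps later than $t$.

Let $\xi$ be a batch at $(t,s,a)$ with size $n$ and empirical distribution $\hat P_\xi$. Define
$$X^\omega_\xi=\max\Big[n\eta_j\big(|(\hat P_\xi-P)g|-\eta_jPg^2\big)-\theta_j\Big]_+,\qquad g=\bar D^j_t-P\bar D^j_t.$$
The maximum is over all episodes, levels $j$ and memory pairs for which $\|g\|_\infty\le12\delta_j$. An empty maximum is zero.

Given the tapes of later steps, the variables $X^\omega_\xi$ of step $t$ are independent, because the batches are disjoint. By Lemma 6, each $\exp(X^\omega_\xi)$ has conditional mean at most $1+2NJ\exp(-\ell)\le2$. Integrating out the tapes of steps $1,2,\dots,T$ in this order gives
$$\mathbb E\exp\sum_\xi X^\omega_\xi\le2^{SATI}.$$
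Summing over schedules and applying Jensen's inequality, we get
$$\mathbb E\max_\omega\sum_\xi X^\omega_\xi\le SATI\log(2N+2)\le SAT\ell^2.$$

Let $X_\xi$ be the value of $X^\omega_\xi$ for the schedule that actually occurs. By (6), the maximum includes every function met before time $\sigma$. For such a function,
$$Pg^2\le P(\bar D^j_t-D^j_t)^2\le\mathbb E_t(\Delta D^j_t)^2.$$
Therefore
$$|(\hat P-P)\bar D^j_t|\le\eta_j\,\mathbb E_t(\Delta D^j_t)^2+\frac{\theta_j+X_{\xi_t}}{\eta_jn_t}.$$
Summing over $j$ and using (13) proves the lemma. ∎
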